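# Beam Alignment by Null Steering: Tight Latency Bounds for Heteroscedastic Bandits with Weighted Super Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Zhong and Tan model beam alignment (BA) as best arm identification in which the variance of a reward is proportional to its mean and several beams can be added into one super arm. We determine what these two features are worth when the beams in a super arm may carry complex weights. Consider an orthonormal codebook of $N$ beams with relative gaps $g_k$ and a risk $\delta\le0.1$, and let $\ell=\ln(1/\delta)$. Our algorithm, *Null-and-Verify* (N&V), finds the best beam in
$$O\Big(\sum_k\ln(\ell/g_k)+\sqrt{N\ell}\Big)$$
expected time steps. When the noise power is at least the peak beam power, this is optimal up to an absolute constant, in the worst case over channels whose gaps are within a factor of two of any prescribed ones. Thus the usual cost $\ell/g_k^2$ of a beam is replaced by its logarithm, and the latency grows as $\sqrt{\ln(1/\delta)}$ when $\delta\to0$. The gain comes from steering nulls, where this model has no noise. We therefore also treat a model with thermal noise and a Rayleigh fluctuation common to all paths. For peak signal-to-noise ratio (SNR) $\rho\ge1$ and $\delta\ge e^{-N}$, its optimal latency has the single additional term $\ell\sum_k1/(\rho g_k^2)$, up to an iterated logarithm.

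## I. Introduction

A millimeter-wave link must find its strongest beam before it can carry data, and often it can observe only one received power per time step. Hassanieh *et al.* [2] and Li *et al.* [3] shortened this search on sparse channels by probing many directions at once. Chiu *et al.* [4] adapted the beam width to a posterior distribution. The two-stage search of [5] discards weak beams before it compares the strong ones.

Wei *et al.* [1] posed BA as pure exploration with a fixed confidence level. Their rewards are *heteroscedastic*: a beam of power $\mu$ returns a sample of $\mathcal N(\mu,2\sigma^2\mu)$. They also allow *super arms*, which are coherent sums of consecutive beams. Their upper and lower bounds are both proportional to $\ln(1/\delta)$, with different coefficients, and their lower bound optimizes over single beams only. This leaves open how much heteroscedasticity and superposition can save together.

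The general theory of best arm identification has the same scaling. An arm of gap $g$ costs about $\ln(1/\delta)/g^2$ samples [6], [7]. Recent work settles the remaining instance-dependent terms for independent arms [8] and the coefficient of $\ln(1/\delta)$ in general models [9]. Zhao *et al.* [10] studied linear bandits with observed, varying noise variances. Closer to our subject, Lumbreras and Tomamichel [11] obtained polylogarithmic regret when the noise vanishes at the optimal action. We know of no earlier tight bound for best arm identification that grows as $\ln\ln(1/\delta)$ or $\sqrt{\ln(1/\delta)}$.

In this paper, we let the beams in a super arm carry complex weights, so that two strong beams can cancel. The resulting null has a small mean and hence a small variance. Our contributions are as follows.

First, for orthonormal codebooks we prove a lower bound that holds for all adaptive choices of weights (Theorem 1). In the model of [1] it requires the noise power to be at least the peak beam power. The difficulty is that one pull can have an arbitrarily large Kullback–Leibler (KL) divergence. We show that nulls nevertheless deepen by only a constant number of nats per pull, summed over all directions.

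Second, we match this bound with an algorithm that knows neither the gaps nor the channel strength (Theorem 2). For $N-1$ competitors of equal gap $g\le1/2$ and $\delta\ge e^{-N}$, the latency falls from order $N\ell/g^2$ with single beams to order $N\ln(\ell/g)$. With thermal noise and common Rayleigh fading, the bounds match up to an iterated logarithm when $\rho\ge1$ and $\delta\ge e^{-N}$.

Third, without thermal noise, we give a bound for $L$-path channels and arbitrary codebooks whose leading term as $\delta\to0$ is $\sqrt{L\ell}$ (Theorem 3).

Several ingredients have precedents. Comparing paired beams is the principle of monopulse radar and of [12], and Noam and Goldsmith [13] learned null spaces from energy measurements. Lattimore and Hao [14] used a reference direction to linearize quadratic rewards. We also borrow phased elimination [7], the separation of search from verification [15], noisy knockout tournaments [16], parallel copies for bounding expected time [17], and the auxiliary variable of slice sampling [18].

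Section II gives the models and the lower bound. Section III presents and analyzes N&V. Section IV treats sparse channels, and Section V concludes.

## II. Problem Formulation

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### A. System Model

A base station has $N\ge2$ antennas and an orthonormal codebook of $N$ beams. An example is the codebook of [1] with $N$ beams and half-wavelength spacing. We write vectors in this basis and absorb the transmit power into the unknown, fixed channel $\mathbf h\in\mathbb C^N$. Base arm $k$ is the coordinate vector $\mathbf e_k$, and a *weighted super arm* is any unit vector $\mathbf f$. Put
$$\mu(\mathbf f)=|\mathbf f^{\mathrm H}\mathbf h|^2+\eta^2 .$$
We consider two reward models. The noise is independent across time steps, and $\sigma,\eta$ are known.

- **Model G** is the reward model of [1]. Here $\eta=0$ and $R\sim\mathcal N(\mu(\mathbf f),2\sigma^2\mu(\mathbf f))$, with $\sigma>0$.
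- **Model F** has $R=|\phi\,\mathbf f^{\mathrm H}\mathbf h+n|^2$, with independent $\phi\sim\mathcal{CN}(0,1)$ and $n\sim\mathcal{CN}(0,\eta^2)$, where $\eta\ge0$. Thus $R$ is exponential with mean $\mu(\mathbf f)$.

Model G omits the squared thermal noise from the received power, so it is an idealization near a null. Model F keeps that term. Its factor $\phi$ represents fast fading common to all paths, or a Gaussian data symbol used in place of a pilot.

### B. Problem Setup

Assume that $a_*=\max_k|h_k|$ is attained at a unique index $k^*$. Define
$$g_k=1-\frac{|h_k|}{a_*},\qquad \rho=\frac{a_*^2}{\eta^2},\qquad y_k=\frac1{\rho g_k^2}\qquad(k\ne k^*),$$
with $\rho=\infty$ and $y_k=0$ when $\eta=0$. The relative power gap of beam $k$ lies between $g_k$ and $2g_k$.

An algorithm consists of a possibly randomized sampling rule $\mathbf f_t$, a stopping time $\tau$ and a recommendation $\hat k$. It is *$\delta$-correct* if $\mathbb P(\tau<\infty,\hat k\ne k^*)\le\delta$ on every channel with a unique best beam. We always take $\delta\in(0,0.1]$ and $\ell=\ln(1/\delta)$. Our bounds are stated in terms of
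$$\Phi=\sum_{k\ne k^*}\ln\frac{\ell}{g_k}+\sqrt{N\ell}+\ell\sum_{k\ne k^*}y_k .\tag{1}$$

### C. Lower Bound on the Time Complexity

**Theorem 1.** *Prescribe $a_*>0$ and $g_2,\dots,g_N\in(0,1]$, and let $\Phi$ be the corresponding value of (1). Consider Model F with any $\eta\ge0$, or Model G with $a_*\le\sigma$. Every $\delta$-correct algorithm satisfies*
$$\mathbb E[\tau]\ge c\,\Phi$$
*on some channel with $k^*=1$, peak amplitude $a_*$, and $k$th gap in $[g_k/2,2g_k]$ for every $k\ge2$.*

*Proof.* See Appendix A. ∎

Such a bound cannot hold for every individual channel, because an algorithm may begin by testing exact nulls for one hard-wired guess.

## III. Our Algorithm: N&V

### A. A Baseline Algorithm

Track-and-Stop [6] is asymptotically optimal among algorithms that pull only base arms. Under the assumptions of Theorem 1, if $g_k\le1/2$, raising $|h_k|$ just above $a_*$ changes the law of arm $k$ by a KL divergence of at most $Cg_k^2$. The change-of-measure lemma [19, Lemma 1] therefore gives, for all such algorithms,
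$$\mathbb E[\tau]\ge c\,\ell\sum_{k\ne k^*:\ g_k\le1/2}g_k^{-2}.\tag{2}$$
A fixed finite family of super arms, such as that of [1], also needs $\Omega(\ell)$ steps as $\delta\to0$ on any channel that none of them nulls. This is because all its divergences from a generic alternative are finite. N&V avoids this barrier by adapting its weights.

### B. N&V

The algorithm has five components. Lemmas 1–4 are proved in Appendix B.

*1) Readings.* Put $U=R\tanh(R/(2\sigma^2))$ in Model G and $U=R$ in Model F.

**Lemma 1.** *We have $U\ge0$ and $\mathbb E U=\mu$. If $\mu>0$, then $\mathbb E e^{U/(8\mu)}\le2$, and $\mathbb P(U\le x\mu)\le C\sqrt x$ for all $x>0$.*

To *read* a vector $\mathbf b\ne\mathbf 0$, pull $\mathbf b/\|\mathbf b\|$ and return $\|\mathbf b\|^2U$. The reading has mean $|\mathbf b^{\mathrm H}\mathbf h|^2+\eta^2\|\mathbf b\|^2$. The reading of $\mathbf 0$ is zero.

*2) Knockout.* Suppose that $n$ items have real values that we can estimate. A *knockout of accuracy $\gamma$* runs rounds $q=0,1,\dots$ until one item remains. Round $q$ estimates each remaining item afresh with root-mean-square (RMS) error at most $\gamma(4/5)^q$. It pairs the items and keeps the larger estimate in each pair, along with any unpaired item.

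The best remaining value falls by at most $2\gamma(4/5)^q$ in expectation in round $q$. So the winner's expected deficit is at most $10\gamma$. If error $\gamma/\lambda$ costs at most $\lambda^2B$ pulls for all $\lambda\ge1$, the total cost is at most $2nB\sum_q(25/32)^q\le CnB$.

*3) Calibration.* Run a knockout on the values $|h_k|^2$, averaging $\lceil C(25/16)^q\rceil$ readings per arm in round $q$. Call the winner $r$ the *reference*, and put $a=|h_r|$. Average $m_0$ fresh readings of $\mathbf e_r$ and subtract $\eta^2$ to obtain $\hat a^2$. Here:

- if $\eta=0$, we take $m_0=\lceil C\rceil$ and set $\underline a^2=\hat a^2/(8\ln(4/\delta))$;
- if $\eta>0$, we take $m_0=\lceil C\ell\rceil$ and set $\underline a^2=\hat a^2/2$.

If $\hat a^2\le\eta^2/5$, the run *aborts* and never recommends a beam. Otherwise put $\kappa=a^2/\hat a^2$ and $\nu=\eta/\hat a\le\sqrt5$. Such a calibration is *valid* if $\underline a\le a$ and, when $\eta>0$, also $|\kappa-1|\le0.1$. It is *good* if $|\kappa-1|\le0.1$ and $a\ge a_*/2$. A good calibration is valid.

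**Lemma 2.** *On every channel, the probability of continuing with an invalid calibration is at most $\delta/2$. If $\rho\ge1$, the calibration is good with probability at least $0.9$.*

*4) Null steering.* Let $\theta_k=h_k/h_r$. The vector $\mathbf b_k(t)=\mathbf e_k-\bar t\,\mathbf e_r$ has response $\mathbf b_k(t)^{\mathrm H}\mathbf h=h_r(\theta_k-t)$. Write $W(t)$ for its reading divided by $\hat a^2$. A *probe of size $m$* at $t$ estimates $\theta_k-t$ as follows.

1. Let $s^2$ be the average of three copies of $W(t)$. If $s=0$, return $0$.
2. For each $\omega\in\{\pm1,\pm\mathrm i\}$, average $m$ copies of $W(t-s\omega)$ and subtract $\nu^2(1+|t-s\omega|^2)$. Call the result $W_\omega$.
3. Return $\hat d=\sum_\omega\omega W_\omega/(4s)$.

To estimate $\theta_k$, start at $t=0$. At step $q=1,2,\dots$, add to $t$ the output of a probe of size $\lceil C(1+4^q\nu^2)\rceil$, and project onto the disc $|t|\le2$. The value $\theta_r=1$ is known exactly.

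**Lemma 3.** *Suppose that $|\kappa-1|\le0.1$ and $|t|\le2$, and let $d=\theta_k-t$. Then*
$$\mathbb E\hat d=\kappa d,\qquad \mathbb E|\hat d-\kappa d|^2\le C(|d|^2+\nu^2)/m.\tag{3}$$
*After a good calibration, null steering attains RMS error $\gamma$ within $C(\ln(2+1/\gamma)+\nu^2/\gamma^2)$ pulls.*

*5) Verification.* We are given estimates $\hat\theta_k$ on a set $\mathcal G$, a tolerance $\epsilon$ and a level $\ell'\ge1$. Put $d_k=\theta_k-\hat\theta_k$ and $\mathbf b_k=\mathbf b_k(\hat\theta_k)$.

The *pooled test of depth $D$* takes $\lceil4\ell'/D\rceil$ readings of $\sum_{k\in\mathcal G}z_k\mathbf b_k$. The weights $z_k\sim\mathcal{CN}(0,1)$ are independent and are redrawn for every reading. The test accepts if the average reading is at most
$$\vartheta=\underline a^2\epsilon^2e^{-D}/(4C_1),\tag{4}$$
where $C_1\ge1$ is an absolute constant.

The *individual test*, used only when $\eta>0$, makes $\lceil C\ell'\rceil$ probes of size $\lceil C(1+\nu^2/\epsilon^2)\rceil$ at each $\hat\theta_k$ with $k\ne r$. It accepts if, for each such $k$, most probes return $|\hat d|\le\epsilon/4$.

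**Lemma 4.** *Suppose that the calibration is valid.*

*(a) If $\sum_{k\in\mathcal G}|d_k|^2\ge\epsilon^2/4$, the pooled test accepts with probability at most $e^{-\ell'}$. In every case it rejects with probability at most $\vartheta^{-1}\sum_{k\in\mathcal G}(a^2|d_k|^2+\eta^2\|\mathbf b_k\|^2)$.*

*(b) Let all $|\hat\theta_k|\le2$. If some $|d_k|\ge\epsilon/2$, the individual test accepts with probability at most $e^{-\ell'}$. If all $|d_k|\le\epsilon/10$, it rejects with probability at most $|\mathcal G|e^{-\ell'}$.*

These components are combined in phases $i=1,2,\dots$, with parameters
$$B_i=2^i\big(\ln\ell+\sqrt{\ell/N}\big),\qquad \ell_i=\ell+2\ln(2i),\qquad n_i=\lceil\ell_i/B_i\rceil,$$
$$\epsilon_i=e^{-B_i}+C_2\nu\sqrt{\ell_i/B_i},\qquad \gamma_i^2=c_2\vartheta_i/(n_i\hat a^2).$$
Here $D_i=B_i$ if $\eta=0$, and $D_i=1$ otherwise. The threshold $\vartheta_i$ is (4) at $(\epsilon_i,D_i)$. The absolute constant $C_2$ is large, and $c_2$ is small.

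> **Algorithm 1: One run of N&V with risk $\delta$**
>
> Calibrate, and set $\mathcal S=\{1,\dots,N\}$. For $i=1,2,\dots$, while $|\mathcal S|>1$:
>
> 1. Split $\mathcal S$ into $\lceil|\mathcal S|/n_i\rceil$ groups of size at most $n_i$.
> 2. Choose a leader $j\in\mathcal S$ by a knockout of accuracy $\gamma_i$ on the values $|\theta_k|$, estimated by null steering.
> 3. Estimate every $\theta_k$, $k\in\mathcal S$, afresh with target RMS error $\gamma_i$. Mark $k$ if $|\hat\theta_k|\le|\hat\theta_j|-\epsilon_i$.
> 4. In each group, test the marked arms together with $j$, at tolerance $\epsilon_i$ and level $\ell_i$. Use the individual test if $\eta>0$ and $n_i=1$. Otherwise use the pooled test of depth $D_i$.
> 5. Remove the marked arms of each group whose test accepts.
>
> Recommend the remaining arm.

The full algorithm interleaves independent runs $m=1,2,\dots$. Run $m$ has risk $2^{-m}\delta$ and uses the time steps that are odd multiples of $2^{m-1}$. N&V returns the first recommendation made.

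### C. Time Complexity Analysis of N&V

**Theorem 2.** *N&V is $\delta$-correct in both models.*

*(a) If $\eta=0$, which includes Model G with any $\sigma$, then $\mathbb E[\tau]\le C\Phi$ on every channel with a unique best beam.*

*(b) If $\eta>0$ and $\delta\ge e^{-N}$, then on every such channel with $\rho\ge1$,*
$$\mathbb E[\tau]\le C\Phi+C\sum_{k\ne k^*}y_k\ln\ln(3+y_k).$$

*Proof.* We first analyze one run with an arbitrary risk $\delta\le0.1$.

*Correctness.* If $k^*$ is marked in phase $i$, then $|d_{k^*}|+|d_j|\ge\epsilon_i$. After a valid calibration, Lemma 4 shows that its group's test accepts with probability at most $e^{-\ell_i}$. Since $\sum_ie^{-\ell_i}\le\delta/2$, Lemma 2 shows that the run is $\delta$-correct. A union bound over the runs gives the same for N&V.

*Cost of a phase.* Condition on a good calibration. The parameters satisfy $\ln(2+1/\gamma_i)\le CB_i$ and $\nu^2/\gamma_i^2\le Cn_iB_i/\ell_i\le CB_i$. So Steps 2 and 3 cost at most $C|\mathcal S|B_i$.

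An individual test involves at most two arms and costs at most $C\ell_i(1+\nu^2/\epsilon_i^2)\le CB_i$. The pooled tests cost at most $(|\mathcal S|/n_i+1)\lceil4\ell_i/D_i\rceil$. Hence phase $i$ costs at most $C(|\mathcal S|B_i+O_i)$, where
$$O_i=\ell_i/B_i\quad(\eta=0),\qquad O_i=\ell_i\,\mathbb 1\{B_i<\ell_i\}\quad(\eta>0).$$
These overheads sum to at most $C\sqrt{N\ell}$ and $C\ell\ln\ell$, respectively. Calibration costs at most $C(N+m_0)$.

*Progress.* Suppose that $k$ and $k^*$ are active at the start of phase $i$, and that $\epsilon_i\le g_k/4$. We have $|\theta_{k^*}|-|\theta_k|\ge g_k$ and $\gamma_i\le\sqrt{c_2}\,\epsilon_i$. With probability at least $0.98$, the leader's deficit is at most $\epsilon_i$ and $|d_k|,|d_j|\le\epsilon_i/10$. On this event $k$ is marked, and an individual test rejects with probability at most $2e^{-\ell_i}\le0.05$.

The groups and the leader are fixed before Step 3. So the pooled test of the group of $k$ rejects with probability at most
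$$(n_i+1)(a^2\gamma_i^2+5\eta^2)/\vartheta_i\le 3c_2+CC_1/C_2^2\le0.05 .$$
Here we used $n_i+1\le3\ell_i/B_i$ for pooled tests with $\eta>0$. Thus, given the past, $k$ survives the phase with probability at most $1/8$.

*Cost of a run.* The sequence $\epsilon_i$ decreases. Let $i_k$ be the first index with $\epsilon_i\le g_k/4$. Since $\nu^2\le C/\rho$,
$$B_{i_k}\le C\Big(\ln\frac\ell{g_k}+\sqrt{\ell/N}+y_k\big(\ell+\ln\ln(3+y_k)\big)\Big).$$
Count pulls only while $k^*$ is active. The budgets double, so arm $k$ accounts for at most $CB_{i_k}$ pulls in expectation. The cost of $k^*$ can be charged to another active arm. The expected count is therefore at most $C\Psi(\ell)$, where
$$\Psi(\ell)=\Phi+\sum_{k\ne k^*}y_k\ln\ln(3+y_k)+\mathbb 1\{\eta>0\}\,\ell\ln\ell .$$
The calibration fails to be good with probability at most $0.1$. After a good one, $k^*$ is removed with probability at most $0.05$. By Markov's inequality, the run stops within $C\Psi(\ell)$ pulls with probability at least $3/4$.

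*Interleaving.* The runs are independent, and $\Psi(\ell+m\ln2)\le Cm^2\Psi(\ell)$. Considering the first run that meets its bound gives
$$\mathbb E[\tau]\le C\sum_{m\ge1}4^{-(m-1)}2^mm^2\,\Psi(\ell)\le C\Psi(\ell).$$
This proves (a). For (b), $\ell\le N$ gives $\ell\ln\ell\le2\Phi$. ∎

Table I summarizes the results. The last entry omits the iterated logarithm of Theorem 2(b).

**Table I. Time complexities when all $g_k\le1/2$**

| Setting | Base arms only (lower bound) | Weighted super arms (optimal order) |
|---|---|---|
| Model G, $a_*\le\sigma$ | $\sum_k\ell/g_k^2$ | $\sum_k\ln(\ell/g_k)+\sqrt{N\ell}$ |
| Model F, $\rho\ge1$, $\ell\le N$ | $\sum_k\ell/g_k^2$ | $\sum_k\big[\ln(\ell/g_k)+\ell/(\rho g_k^2)\big]$ |

## IV. Sparse Channels and General Codebooks

In this section we use antenna coordinates. An *$L$-path vector* has entries $h_n=\sum_{l=1}^L\beta_lz_l^n$, $0\le n<N$, with $|z_l|=1$. We assume no grid and no separation between the angles. The codebook is any finite set of at least two unit vectors $\mathbf c_k$, so it may be oversampled. Let $g$ be the difference between the two largest values of $|\mathbf c_k^{\mathrm H}\mathbf h|/\|\mathbf h\|$.

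**Theorem 3.** *Let $\eta=0$ and let $L$ be given. There is an algorithm that is $\delta$-correct on all channels and that, on every $L$-path channel with $g>0$, satisfies*
$$\mathbb E[\tau]\le C\big(L^2\ln N+L\ln(\ell/g)+\sqrt{L\ell}\big).$$
*For the discrete Fourier transform codebook and $2\le L\le N$, the term $\sqrt{L\ell}$ is necessary in the worst case over $L$-path channels.*

*Proof.* Put $M=\min(2L,N)$. The difference $\mathbf d$ of two $L$-path vectors satisfies
$$\max_{n<N}|d_n|\le(2N)^{2L}\max_{n<M}|d_n|.\tag{5}$$
For $2L<N$, this follows by induction on the number of exponentials. The sequence $d'_n=d_{n+1}-z_1d_n$ has one exponential fewer, and its initial values are at most twice the initial maximum. Also $|d_n|\le|d_0|+n\max_{m<n}|d'_m|$.

Calibrate on the first $M$ antennas. By (5), their coefficients are not all zero. In phase $i$, take
$$B_i=2^i\big(L\ln(2N)+\ln\ell+\sqrt{\ell/L}\big),\qquad\epsilon_i=e^{-B_i},\qquad\gamma_i=ce^{-3B_i}.$$
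Estimate the first $M$ entries of $\boldsymbol\theta=\mathbf h/h_r$ with RMS error $\gamma_i$. Choose an $L$-path vector $\hat{\boldsymbol\theta}$ whose largest deviation from these estimates is within $\gamma_i$ of the infimum. Apply one pooled test of depth $B_i$, tolerance $\epsilon_i$ and level $\ell_i$ to all $N$ entries. If it accepts and the two largest values of $|\mathbf c_k^{\mathrm H}\hat{\boldsymbol\theta}|$ differ by at least $\epsilon_i$, recommend the largest.

A wrong recommendation requires $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\ge\epsilon_i/2$. Lemmas 2 and 4 therefore give correctness on every channel. On an $L$-path channel with a good calibration, (5) gives
$$\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le CNM(2N)^{4L}\gamma_i^2\le Cc^2e^{-3B_i}/\ell .$$
For small $c$, each phase with $\epsilon_i\le g/4$ thus stops with probability at least $7/8$. Phase $i$ costs at most $C(LB_i+\ell_i/B_i)$. Summing and interleaving as in Theorem 2 proves the upper bound.

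For the lower bound, restrict $\mathbf h$ to the span of $L$ codebook beams and apply Theorem 1 in dimension $L$. A super arm projects onto this span with norm at most one, which Appendix A permits. Pulls with zero projection reveal nothing. ∎

We make no claim about the computational cost of the fitting step.

## V. Conclusion

With weighted super arms, heteroscedasticity changes the order of the BA latency. In the large-noise model of [1], each beam of an orthonormal codebook costs the logarithm of its classical cost, and confidence adds $\sqrt{N\ln(1/\delta)}$. In Model F, under the conditions of Theorem 2(b), the classical cost survives only after division by the SNR.

The algorithm needs accurate control of both amplitude and phase. We have neither optimized its constants nor simulated it. We have not determined the optimal latency for Model G with $a_*>\sigma$, or for Model F with $\eta>0$ when $\rho<1$ or $\delta<e^{-N}$. The bounds for Model G do not carry over to a receiver whose nulls are filled by thermal noise.

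## Appendix A: Proof of Theorem 1

### A. Reduction to Two Lemmas

We allow any beams with $0<\|\mathbf f_t\|\le1$. It suffices to treat $\delta\le\delta_0$ for a small absolute constant $\delta_0$, because a plurality vote over a constant number of repetitions reduces risk $0.1$ to risk $\delta_0$. Rescale so that $a_*=1$.

*Likelihood.* In Model G, put $\alpha=1/2$, $\beta=1/(2\sigma^2)$ and $S=\beta R^2$. In Model F, put $\alpha=1$, $\beta=0$, $S=R$ and $\sigma=\infty$. In both cases $\beta\le1/2$ and, up to a function of $R$,
$$\ln p(R\mid\mu)=-\alpha(\ln\mu+S/\mu+\beta\mu).\tag{6}$$
The Fisher information in $\mu$ is $\alpha(1+2\beta\mu)/\mu^2$.

Write $x_t=\mathbf f_t^{\mathrm H}\mathbf h$, $\mu_t=|x_t|^2+\eta^2$ and $\xi_t=S_t/\mu_t$. In Model G, $\xi_t=(\sqrt{\beta\mu_t}+Z_t)^2$ with $Z_t$ standard normal. In Model F, $\xi_t$ is standard exponential, and we put $Z_t^2=\xi_t$. Let $\chi_t=(1+Z_t^2)^2$. Given $\mathbf h$ and the past, both $\chi_t$ and $\ln^+(1/\xi_t)$ have mean at most $C$.

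We have $\xi_t\le2\beta\mu_t+2Z_t^2$. Treating $\beta\mu_t\ge1$ and $\beta\mu_t<1$ separately gives $1/\mu_t\le\beta+2(1+Z_t^2)/S_t$. Hence
$$\frac{1+\xi_t}{\mu_t}+\beta\le C\chi_t\Big(\frac1{S_t}+\beta\Big).\tag{7}$$

*Prior.* Let $h_1=1$ and
$$h_j=1-g_j+\frac{g_j}4\zeta_j+\mathrm i\frac{\sqrt{g_j}}4\zeta_j'\qquad(j\ge2).$$
The variables $\zeta_j,\zeta'_j$ are independent with density $p_0(s)=\frac{15}{16}(1-s^2)^2$ on $[-1,1]$. Then $\operatorname{Re}h_j\ge1-5g_j/4$ and $|h_j|\le1-g_j/2$, so every channel in the support has the required gaps. Call this prior $\pi$. Expectations below include it, and we may assume that $T=\mathbb E[\tau]$ is finite.

Let $\mathsf H$ be the history up to time $\tau$, including the algorithm's random choices. Put $\psi_j=(1-|\zeta_j|)^{-2}+(1-|\zeta'_j|)^{-2}$, so that $\psi_j\ge2$ and $\mathbb E\psi_j\le C$. With indices $j\ge2$, define
$$\tilde{\mathbf f}_t=(g_jf_{t,j})_j,\qquad\boldsymbol\Gamma=\operatorname{diag}(g_j^{-1/2}),\qquad\boldsymbol\Omega=\operatorname{diag}(\mathbb E[\psi_j\mid\mathsf H]),$$
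$$\hat{\mathbf A}=\sum_{t\le\tau}\mathbb E[\chi_t\mid\mathsf H]\Big(\frac1{S_t}+\beta\Big)\tilde{\mathbf f}_t\tilde{\mathbf f}_t^{\mathrm H},\qquad \mathcal I(\mathbf A)=\ln\det(\mathbf I+\boldsymbol\Gamma\operatorname{Re}(\mathbf A)\boldsymbol\Gamma).$$
The matrix $\hat{\mathbf A}$ is a function of $\mathsf H$. It is large in the directions in which deep nulls have been observed. The first lemma bounds their total depth.

**Lemma 5.** $\mathbb E\,\mathcal I(\hat{\mathbf A})\le C(T+N)$.

The second lemma says that every arm must be covered by these nulls. For a small absolute constant $c_0$, put
$$\Lambda=\max\{\sqrt\ell,e^{c_0\ell/T}\},\qquad\mathbf W=\boldsymbol\Omega^{-1/2}\hat{\mathbf A}\boldsymbol\Omega^{-1/2},\qquad\mathbf M=\mathbf W(\mathbf W+\Lambda\mathbf I)^{-1}.$$

**Lemma 6.** *If $\delta\le\delta_0$, then $\mathbb EM_{kk}\ge c$ for every $k\ge2$.*

*Proof of Theorem 1.* For real symmetric $\mathbf 0\preceq\mathbf P\preceq\mathbf I$ and diagonal $\mathbf Y\succeq\mathbf 0$,
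$$\ln\det(\mathbf I+\mathbf Y^{1/2}\mathbf P\mathbf Y^{1/2})\ge\sum_kP_{kk}\ln(1+Y_{kk}).\tag{8}$$
Indeed, the left side is concave in $\mathbf P$ and the right side is linear, so it suffices to check projections. For a projection, choose an orthonormal basis $(\mathbf o_i)$ of its range that diagonalizes the compression of $\mathbf Y$. The left side is then $\sum_i\ln(\mathbf o_i^{\mathrm T}(\mathbf I+\mathbf Y)\mathbf o_i)$, and Jensen's inequality gives (8).

Since $\boldsymbol\Omega\succeq\mathbf I$ is diagonal and $\mathbf W\succeq\Lambda\mathbf M$, inequality (8) yields
$$\mathcal I(\hat{\mathbf A})\ge\mathcal I(\mathbf W)\ge\mathcal I(\Lambda\mathbf M)\ge\sum_{k\ge2}M_{kk}\ln(\Lambda/g_k).$$
The two lemmas give $T+N\ge c\sum_k\ln(\Lambda/g_k)$. For small $\delta_0$ we can absorb the term $N$, because $\Lambda\ge\sqrt\ell$. The two choices in $\Lambda$ then give $T\ge c\sum_k\ln(\ell/g_k)$ and $T\ge cN\ell/T$. These are the first two terms of (1).

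For the third term, take Model F with $\eta>0$. Fix $\mathbf h$ in the support with $\mathbb E_{\mathbf h}[\tau]<\infty$. The channel $\mathbf h+2g_k\mathbf e_k$ has best beam $k$. The means $\mu,\mu'$ of a pull under the two channels satisfy $|\sqrt\mu-\sqrt{\mu'}|\le2g_k|f_k|$. So the KL divergence of the pull is at most
$$\frac{(\mu-\mu')^2}{\mu\mu'}\le\frac{16g_k^2|f_k|^2}{\eta^2}.$$
By change of measure [19, Lemma 1], the expected sum of these divergences is at least $\ln(1/(2.4\delta))\ge\ell/2$. Hence $\mathbb E_{\mathbf h}\sum_{t\le\tau}|f_{t,k}|^2\ge\ell y_k/32$. Summing over $k$ completes the proof. ∎

### B. Proof of Lemma 5

We reveal extra information that keeps the posterior log-concave. The algorithm does not use this information.

*Step 1: Revealing a square.* Write $p(R\mid x)$ for the reward density at response $x$. After step $t$, draw $V_t$ uniformly from $(0,p(R_t\mid x_t))$. Call a half-open dyadic square $Q\subset\mathbb C$ *small* if
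$$\operatorname{diam}Q\le\min\{\operatorname{dist}(Q,0),\sigma\}.$$
Call it *admissible* if it is small and $V_t<p(R_t\mid x)$ for all $x\in Q$. Almost surely $x_t\ne0$, so by continuity there is a largest admissible square $Q_t$ containing $x_t$. Reveal $(R_t,V_t,Q_t)$.

The pair $(R_t,V_t)$ has density $\mathbb 1\{0<V_t<p(R_t\mid x_t)\}$, and every response in $Q_t$ would produce the same square. The likelihood of the revealed triple is therefore $\mathbb 1\{x_t\in Q_t\}$. It follows that the enlarged posterior is $\pi$ restricted to the convex set
$$\mathcal K_t=\{\mathbf h':\mathbf f_s^{\mathrm H}\mathbf h'\in Q_s\text{ for all }s\le t\}.$$

*Step 2: The information in one square.* Condition on the enlarged past and on $\mathbf f_t$. The law $P$ of $x_t$ is log-concave. Let $Q^{(0)}(x)$ be the largest small square containing $x$. Let $Q^{(j)}(x)$ be the square containing $x$ that lies $j$ generations below it.

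We claim that $Q^{(0)}(x_t)$ has entropy at most $C$. A real log-concave variable $X$ of standard deviation $s>0$ has density at most $1/s$ [20, Lemma 5.5]. With $m^2=\mathbb EX^2>0$, this gives
$$\mathbb P(|X|\le\epsilon m)\le C\sqrt\epsilon .$$
For this, use the density bound if $s\ge\sqrt\epsilon\,m$, and Chebyshev's inequality otherwise.

Apply this to whichever of $\operatorname{Re}x_t$ and $\operatorname{Im}x_t$ has the larger second moment, and use Markov's inequality for the upper tail. Then $\lfloor\log_2|x_t|\rfloor$ has geometric tails about a fixed value, and so has bounded entropy. When $\sigma=\infty$, this integer determines $Q^{(0)}(x_t)$ up to a bounded number of choices.

When $\sigma<\infty$, we must also specify the cell of $x_t$ in a fixed grid of mesh comparable to $\sigma$. We have $-(\ln p_0)''\ge4$. By the Brascamp–Lieb inequality [21], the covariance of $(\boldsymbol\zeta,\boldsymbol\zeta')$ restricted to any convex set is then at most $\mathbf I/4$. Hence $x_t$ has variance at most $1\le\sigma^2$, and this cell also has bounded entropy. This proves the claim. Consequently $Q^{(j)}(x_t)$ has entropy at most $C+j\ln4$.

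Define $J$ by $Q_t=Q^{(J)}(x_t)$. The density $p(R\mid x)$ depends only on $u=|x|$. Its derivative in $u$ has $L^1$ norm at most the square root of the Fisher information in $u$, which is at most $C/\min(u,\sigma)$. Integrating over the range of $u$ on $Q^{(j)}(x)$ gives, uniformly in $x$,
$$\mathbb P(J>j\mid x_t=x)\le\int\Big(p(R\mid x)-\inf_{x'\in Q^{(j)}(x)}p(R\mid x')\Big)dR\le C2^{-j}.$$
Therefore
$$\mathbb E\ln\frac1{P(Q_t)}\le C\sum_{j\ge0}2^{-j}\,\mathbb E\ln\frac1{P(Q^{(j)}(x_t))}\le C .$$
Since $P(Q_t)=\pi(\mathcal K_t)/\pi(\mathcal K_{t-1})$, summing up to the stopping time yields
$$\mathbb E\ln\frac1{\pi(\mathcal K_\tau)}\le CT.\tag{9}$$

*Step 3: From volume to determinant.* Put $\mathbf A=\sum_{t\le\tau}(1/\mu_t+\beta)\tilde{\mathbf f}_t\tilde{\mathbf f}_t^{\mathrm H}$. For $\mathbf h'\in\mathcal K_\tau$, let $(\mathbf s,\mathbf s')$ be its displacement from $\mathbf h$ in the coordinates $(\boldsymbol\zeta,\boldsymbol\zeta')$. The squares are small, so $|\mathbf f_t^{\mathrm H}(\mathbf h'-\mathbf h)|\le\min(|x_t|,\sigma)$. Hence
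$$\|\mathbf s\|^2+\|\mathbf s'\|^2+(\mathbf s+\mathrm i\boldsymbol\Gamma\mathbf s')^{\mathrm H}\mathbf A(\mathbf s+\mathrm i\boldsymbol\Gamma\mathbf s')\le8N+24\tau .$$
Call this real quadratic form $\mathcal Q$. Its matrix dominates the identity and has $\mathbf I+\boldsymbol\Gamma\operatorname{Re}(\mathbf A)\boldsymbol\Gamma$ as a principal block. Its log-determinant is thus at least $\mathcal I(\mathbf A)$. Because $p_0\le1$,
$$\pi(\mathcal K_\tau)\le e^{8N+24\tau}\int e^{-\mathcal Q}\le e^{C(N+\tau)-\mathcal I(\mathbf A)/2}.$$
With (9), this gives $\mathbb E\,\mathcal I(\mathbf A)\le C(T+N)$.

Finally, the weight of step $t$ in $\hat{\mathbf A}$ is at most $\mathbb E[\chi_t\mid\mathsf H]\max(1,1/\xi_t)$ times its weight in $\mathbf A$. Multiplying a positive semidefinite summand of rank at most two by $\lambda\ge1$ multiplies the determinant by at most $\lambda^2$. So
$$\mathcal I(\hat{\mathbf A})\le\mathcal I(\mathbf A)+2\sum_{t\le\tau}\big(\mathbb E[\chi_t\mid\mathsf H]+\ln^+(1/\xi_t)\big).$$
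The sum has expectation at most $CT$. ∎

### C. Proof of Lemma 6

Fix $k$, and suppose that $\mathbb EM_{kk}<\varepsilon$ for a small absolute constant $\varepsilon$. We construct a history-dependent alternative that the algorithm has not excluded.

*Step 1: The direction.* The minimum of $\mathbf u^{\mathrm H}(\mathbf I+\mathbf W/\Lambda)\mathbf u$ subject to $u_k=1$ is $1/(1-M_{kk})$. For the minimizer, put $\tilde{\mathbf v}=2\sqrt{\Omega_{kk}}\,\boldsymbol\Omega^{-1/2}\mathbf u$. This vector is a function of $\mathsf H$. It satisfies $\tilde v_k=2$ and
$$\frac{\tilde{\mathbf v}^{\mathrm H}\hat{\mathbf A}\tilde{\mathbf v}}\Lambda+\sum_{j\ne k}\Omega_{jj}|\tilde v_j|^2=\frac{4\Omega_{kk}M_{kk}}{1-M_{kk}}.\tag{10}$$
By Markov's inequality, (10) is at most $C\varepsilon$ with probability at least $0.9$.

Let $v_1=0$ and $v_j=g_j\tilde v_j$. Put $u_t=\mathbf f_t^{\mathrm H}\mathbf v$ and $w_t=|u_t|/\sqrt{\mu_t}$. Apply (7) and Markov's inequality conditionally on $\mathsf H$, and use $\mathbb E\sum_{t\le\tau}\chi_t\le CT$. For small $\varepsilon$, we obtain an event $\mathcal E$ of probability at least $1/2$ on which $\hat k=1$ and
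$$\sum_{j\ne k}\psi_j|\tilde v_j|^2\le\frac1{256},\qquad\sum_{t\le\tau}\big((1+\xi_t)w_t^2+\beta|u_t|^2\big)\le\Lambda,\qquad\sum_{t\le\tau}\chi_t\le CT.\tag{11}$$

*Step 2: Change of measure.* Let $\pi_k$ be the density obtained from $\pi$ by making $(\zeta_k,\zeta_k')$ uniform on $[-17,17]^2$. Draw $z$ independently and uniformly from the disc $|z-3/2|\le1/2$, and define
$$\mathcal L_\pm=\frac{\pi_k(\mathbf h\pm z\mathbf v)\,p(\mathsf H\mid\mathbf h\pm z\mathbf v)}{\pi(\mathbf h)\,p(\mathsf H\mid\mathbf h)} .$$
A likelihood with some $\mu_t=0$ is taken to be zero.

For fixed $\mathsf H$ and $z$, the map $\mathbf h\mapsto\mathbf h\pm z\mathbf v$ is a translation. Integrating over $\mathbf h$ first therefore gives $\mathbb E\mathcal L_-\le1$. Moreover $\operatorname{Re}(h_k+zv_k)>1$, so arm 1 is a wrong answer for $\mathbf h+z\mathbf v$. Ties have measure zero, and the same computation gives $\mathbb E[\mathcal L_+\mathbb 1\{\hat k=1\}]\le\delta$. By Cauchy–Schwarz,
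$$\mathbb E\big[\mathbb 1_{\mathcal E}\sqrt{\mathcal L_+\mathcal L_-}\big]\le e^{-\ell/2}.\tag{12}$$

*Step 3: The prior factor.* For $|d|\le1-|s|$,
$$\frac{\sqrt{p_0(s+d)p_0(s-d)}}{p_0(s)}=\Big(1-\frac{d^2}{(1-s)^2}\Big)\Big(1-\frac{d^2}{(1+s)^2}\Big)\ge1-\frac{2d^2}{(1-|s|)^2}.$$
Each of $\zeta_j,\zeta'_j$ moves by at most $8|\tilde v_j|$. By (11), on $\mathcal E$ the coordinates $j\ne k$ together contribute a factor of at least $1/2$ to $\sqrt{\mathcal L_+\mathcal L_-}$. Coordinate $k$ contributes at least $34^{-2}$.

*Step 4: The likelihood factor.* Let $\mu_t^\pm=|x_t\pm zu_t|^2+\eta^2$. By (6), the likelihood contributes $e^{-\alpha X}$, where
$$X=\frac12\sum_{t\le\tau}\sum_\pm\Big[\ln\frac{\mu_t^\pm}{\mu_t}+\xi_t\Big(\frac{\mu_t}{\mu_t^\pm}-1\Big)+\beta(\mu_t^\pm-\mu_t)\Big].$$
Put $\lambda_t=(1+\xi_t)\min(1,w_t^2)+\beta|u_t|^2$ and $\lambda=\sum_t\lambda_t$. On $\mathcal E$ we have $|u_t|^2\le\|\mathbf v\|^2\le5$. Together with $\xi_t\le2\beta\mu_t+2Z_t^2$, this gives $\lambda_t\le C\chi_t$. Hence $\lambda\le\min(\Lambda,CT)$.

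The average of $\mu_t^\pm$ is $\mu_t+|zu_t|^2$. So the terms with $\beta$ contribute at most $4\lambda$. By concavity, (11) and $\tau\le\sum_t\chi_t$, the logarithms contribute at most
$$\sum_t\ln(1+4w_t^2)\le C\min(\Lambda,T)\ln\Lambda .$$

For the middle terms, first suppose that $w_t\le1/10$. The numbers $d^\pm=\mu_t^\pm/\mu_t-1$ satisfy $|d^\pm|\le5w_t$ and have nonnegative sum. Since $(1+d)^{-1}-1\le-d+2d^2$ for $|d|\le1/2$, these steps contribute at most $50\lambda$.

There are $m\le100\lambda$ remaining steps. For each of them, $\xi_t\le100\lambda_t$ and
$$\mu_t/\mu_t^\pm\le100\,|z\pm x_t/u_t|^{-2}.$$
If $m\ge1$, remove discs of radius $1/(10\sqrt m)$ around the $2m$ poles. They cover at most $8\%$ of the range of $z$. On the rest of that range, each inverse square has integral at most $C\ln(2+m)$. By Markov's inequality, for at least half of the values of $z$, these steps contribute at most $C\lambda\ln(2+\lambda)$.

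For such $z$, on $\mathcal E$,
$$X\le C\min(\Lambda,T)\ln\Lambda\le\ell/4 .$$
The last inequality holds for $\Lambda=\sqrt\ell$ when $\delta_0$ is small, and for $\Lambda=e^{c_0\ell/T}$ when $c_0$ is small. The left side of (12) is therefore at least $ce^{-\ell/4}$. This is a contradiction for small $\delta_0$. ∎

## Appendix B: Proofs of Lemmas 1–4

### A. Proof of Lemma 1

The claims are immediate in Model F and when $\mu=0$. In Model G, put $\beta=1/(2\sigma^2)$. The density of $R$ is $e^{\beta R}$ times an even function. Hence $U=\mathbb E[R\mid |R|]$, and $\mathbb EU=\mu$.

Write $R=\mu(m+Z)/m$, with $m=\sqrt{\beta\mu}$ and $Z$ standard normal. We have
$$\tfrac12\min(|R|,\beta R^2)\le U\le\min(|R|,\beta R^2),\qquad\beta R^2=\mu(m+Z)^2 .$$
Treating $m\le1$ and $m>1$ separately gives $U\le\mu(1+|Z|)^2$. So $\mathbb Ee^{U/(8\mu)}\le e^{1/4}\sqrt2<2$.

If $U\le x\mu$, then $|m+Z|\le\sqrt{2x}$ or $|m+Z|\le2xm$. For $x\le1/4$, these events have probability at most $C\sqrt x$ and $Cxme^{-m^2/8}\le Cx$, respectively. For larger $x$ the claim is trivial. ∎

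### B. Proof of Lemma 2

Let $\bar U$ be the average of the $m_0$ readings, and let $\mu=a^2+\eta^2$. If $\mu=0$, the run aborts. Otherwise, if $\eta=0$, Jensen's inequality gives $\mathbb Ee^{\bar U/(8\mu)}\le2$. So $\mathbb P(\underline a>a)\le\delta/2$.

If $\eta>0$, Bernstein's inequality gives $|\bar U-\mu|\le\mu/100$ with probability at least $1-\delta/2$. A run that does not abort has $\bar U<6\hat a^2$. On this event it therefore has $|\hat a^2-a^2|\le\bar U/99\le\hat a^2/10$, which gives validity.

Now let $\rho\ge1$. Every base arm has mean at most $2a_*^2$. With a large enough constant, the knockout has expected deficit at most $a_*^2/100$. So $a\ge a_*/2$ with probability at least $0.95$. In both cases, $|\bar U-\mu|\le\mu/100$ with probability at least $0.95$. On these two events, $\hat a^2\ge0.99a^2-0.01\eta^2>\eta^2/5$, and the calibration is good. ∎

### C. Proof of Lemma 3

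Put $v=|d|^2+\nu^2$. The case $v=0$ is trivial. The mean of $W(t)$ is $\kappa|d|^2+\nu^2(1+|t|^2)$, which lies in $[cv,Cv]$. Lemma 1 gives $\mathbb P(s^2\le xv)\le Cx^{3/2}$. Hence $\mathbb Es^2\le Cv$ and $\mathbb Es^{-2}\le C/v$.

Given $s$, the mean of $W_\omega$ is $\kappa|d+s\omega|^2$, and $\sum_\omega\omega|d+s\omega|^2=4sd$. Thus $\hat d$ has conditional mean $\kappa d$. Since $\nu\le\sqrt5$, its conditional variance is at most $C(v+s^2)^2/(ms^2)$. Averaging over $s$ proves (3).

After a good calibration $|\theta_k|\le2$, so projection does not increase the error. Let $E_q$ be the mean-square error after step $q$, and let $m_q$ be the probe size. Then $E_0\le4$, and (3) gives
$$E_q\le\frac{E_{q-1}}{100}+\frac{C(E_{q-1}+\nu^2)}{m_q}\le\frac{E_{q-1}}8+4^{-q}.$$
By induction $E_q\le4^{1-q}$. Stop at the first $q$ with $4^{1-q}\le\gamma^2$. Summing the probe sizes gives the stated cost. ∎

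### D. Proof of Lemma 4

(a) The response of the pooled vector is $\mathcal{CN}(0,E)$, where $E=a^2\sum_{k\in\mathcal G}|d_k|^2$. If $E>0$, its inverse modulus has mean $\sqrt{\pi/E}$. By Lemma 1, one reading is then at most $2\vartheta$ with probability at most $C\sqrt{\vartheta/E}$.

Acceptance requires this for at least half of the $m=\lceil4\ell'/D\rceil$ independent readings. It thus has probability at most $(C_1\vartheta/E)^{m/4}$, for a suitable $C_1$. If $\sum_k|d_k|^2\ge\epsilon^2/4$, then $E\ge\underline a^2\epsilon^2/4$, and this probability is at most $e^{-\ell'}$.

Each reading has mean $E+\eta^2\sum_k\|\mathbf b_k\|^2$. Markov's inequality gives the bound on rejection.

(b) Apply Chebyshev's inequality to (3). With probability at least $0.9$, one probe has $|\hat d|>\epsilon/4$ if $|d_k|\ge\epsilon/2$, and has $|\hat d|\le\epsilon/4$ if $|d_k|\le\epsilon/10$. By Hoeffding's inequality, the majority for one arm errs with probability at most $e^{-\ell'}$. A union bound completes the proof. ∎
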